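# Variance-Reduced Policy Search for Arbitrary Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction lowers the number of trajectories that policy gradient needs to reach an $\epsilon$-stationary point from $\epsilon^{-4}$ to $\epsilon^{-3}$. The known proofs require global bounds on the derivatives of the policy, which deep networks and learned exploration do not provide. We show that variance reduction needs no such regularity. Take any policy class whose importance weights have VC dimension $d$, any environment and any horizon. With $\widetilde O(d/\epsilon^3)$ trajectories, our algorithm returns a policy that no other policy in the class outperforms by more than $O(\epsilon\|\omega-1\|_3+\epsilon^{3/2})$, where $\omega$ is the importance weight between the two. Every update improves performance, and the data are collected in $O(\epsilon^{-3/2})$ batches. We prove that both counts are optimal, up to logarithms, among all algorithms. If the third moment of the weight is replaced by its variance, the optimal rate becomes $\widetilde\Theta(d/\epsilon^4)$. The general guarantee requires an offline search over the class. For smooth policies, gradient steps suffice to find stationary points in polynomial time, with a number of trajectories that is only polylogarithmic in the smoothness constant.

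## 1. Introduction

A supervised learner can evaluate all of its models on one dataset. A reinforcement learning (RL) agent usually cannot, because each policy generates its own distribution of trajectories. Much of the cost of policy search comes from replacing the data that an update has made obsolete.

Papini et al. (2018) proposed to limit this cost with SVRPG. The method takes an occasional large batch at a snapshot policy and corrects it with small batches as the policy moves. Its descendants find an $\epsilon$-stationary point with $O(\epsilon^{-3})$ trajectories (Shen et al., 2019; Xu et al., 2020; Paczolay et al., 2024). They all rely on the fact that the gradient contributed by a trajectory changes slowly with the parameters.

This leaves two gaps. First, the required bounds fail for the policies on which such methods are run. SVRPG was tested on deep Gaussian policies with a learned standard deviation, and its authors note that their analysis covers neither feature. Second, a small gradient says little about a neural policy, since saturating the units can make the gradient small regardless of performance.

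We address both gaps by working with trajectory distributions in place of parameters. With a budget of $n$ trajectories, our algorithm returns $\widehat\theta$ such that, up to logarithms,

$$J(\theta)-J(\widehat\theta)\ \lesssim\ \Big(\frac dn\Big)^{1/3}\|\omega-1\|_3+\Big(\frac dn\Big)^{1/2}\qquad\text{for every policy }\theta\text{ in the class.}$$

Here $J\in[0,1]$ is the expected return and $\omega$ is the importance weight from $\widehat\theta$ to $\theta$. The only property of the class that appears is a VC dimension $d$, which is at most proportional to the number of bits in the parameters. The size of the importance weights, which SVRPG had to assume bounded, now only measures the distance to a competitor.

Section 2 fixes the setting. Section 3 presents the algorithm and Section 4 its guarantee. Section 5 derives consequences for gradient methods, and Section 6 discusses earlier work. Section 7 gives matching lower bounds. Proofs are in the appendices.

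## 2. Preliminaries

### 2.1 Policy Search

An episode produces a trajectory $\tau$ with an observed return $R(\tau)\in[0,1]$. The agent has a class of policies $\{\pi_\theta:\theta\in\Theta\}$, given by densities with respect to a common measure on actions. The index set $\Theta$ is arbitrary. Let

$$p_\theta(\tau)=\prod_t\pi_\theta(a_t\mid s_t).$$

The law $P_\theta$ of a trajectory has density $p_\theta$ with respect to a measure $\nu$ that does not depend on $\theta$. The agent can evaluate $p_\theta$ but does not know $\nu$. We use nothing else about the environment, so it may be partially observable and the policies may depend on the history.

We write $P_\theta[f]$ for an expectation, and $J(\theta)=P_\theta[R]$. The importance weight from $\theta$ to $\theta'$ is $\omega=p_{\theta'}/p_\theta$. Its norms and its variance are taken under $P_\theta$. We set them to $+\infty$ if $P_{\theta'}$ is not absolutely continuous with respect to $P_\theta$. Unless stated otherwise, $\widetilde O$ hides polylogarithmic factors in $d$, $1/\epsilon$ and the inverse failure probability $1/\delta$.

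### 2.2 Variance-Reduced Policy Gradient

For a differentiable class, $\nabla J(\theta)=P_\theta[R\,\nabla\log p_\theta]$. We call $\theta$ $\epsilon$-stationary if $\|\nabla J(\theta)\|\le\epsilon$, and we quote all earlier rates in this convention.

SVRPG adapts the SVRG method of Johnson and Zhang (2013). It estimates the gradient at a snapshot from a large batch. It then estimates the change in the gradient from a small, importance-weighted batch. The analysis assumes bounds on I) the first two derivatives of $\log\pi_\theta$; II) the variance of the gradient estimator; and III) the variance of the importance weights. Our main theorem uses none of the three.

## 3. Variance Reduction for Arbitrary Policies

Without these assumptions, three difficulties arise.

**No derivatives.** Candidates must be compared with the current policy through finite differences of $J$.

**Unbounded weights.** Weights must be clipped, and the probability mass lost to clipping must be accounted for.

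**Moving support.** A short sequence of updates can lead to trajectories that the snapshot almost never produces. One large batch and one small batch are then not enough.

For the first two, consider a current policy $\theta$, a candidate $\theta'$ and a clipping level $b>0$. Define the clipped change and the clipped mass by

$$\Delta_b=\max\{-b,\min\{\omega-1,b\}\},\qquad E_b=\int\big(|p_{\theta'}-p_\theta|-b\,p_\theta\big)_+\,d\nu .$$

Since $\Delta_b$ is bounded, $\|\Delta_b\|_3=P_\theta[|\Delta_b|^3]^{1/3}$ is always finite. To measure movement we use the distance

$$\rho(\theta,\theta')=\Big(\int\big|p_\theta^{1/3}-p_{\theta'}^{1/3}\big|^3d\nu\Big)^{1/3},$$

which satisfies the triangle inequality.

**Lemma 3.1.** *For all $\theta,\theta'$ and $b>0$:*

1. *$|J(\theta')-J(\theta)-P_\theta[R\Delta_b]|\le E_b$ and $|P_\theta[\Delta_b]|\le E_b$. If $b\ge1$, then $J(\theta')-J(\theta)\ge P_\theta[R\Delta_b]$ and $E_b=-P_\theta[\Delta_b]$.*
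2. *$\rho(\theta,\theta')\le\|\Delta_b\|_3+E_b^{1/3}$.*
3. *$P_\theta(p_\theta>8p_{\theta'})\le(2\rho(\theta,\theta'))^3$.*

For the third difficulty we keep a snapshot at every scale. Fix $\epsilon\in(0,1/4]$, and let

$$\kappa=\sqrt\epsilon,\qquad m=\lceil\log_2(1/\kappa)\rceil .$$

Level $j\in\{0,\dots,m\}$ holds a snapshot $\widetilde\theta_j$, with density $\widetilde p_j$, and a batch $\mathcal D_j$ of $2^jB$ trajectories drawn from it. Each trajectory is assigned to the largest batch whose snapshot covers it:

$$A_j=\{p_\theta\le8\widetilde p_j\}\cap\bigcap_{i>j}\{p_\theta>8\widetilde p_i\}.$$

Expectations under the current policy are estimated by

$$\widehat P[f]=\sum_{j=0}^m\frac1{2^jB}\sum_{\tau\in\mathcal D_j}\mathbf 1_{A_j}(\tau)\,\frac{p_\theta(\tau)}{\widetilde p_j(\tau)}\,f(\tau).\tag{1}$$

For a pair $(\theta',b)$, the estimated gain and the estimated size of the move are

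$$\widehat g=\widehat P[R\Delta_b],\qquad\widehat S=\widehat P\big[|\Delta_b|^3\big]^{1/3}+\kappa b .$$

The pair *passes the test* if

$$\widehat g\ \ge\ \big|\widehat P[\Delta_b]\big|+8\epsilon\widehat S.\tag{2}$$

Every pair with $b\ge1$ is *admissible*. The user may also fix $b_0\in(0,1)$ and declare pairs with $b_0\le b<1$ admissible, provided that $E_b\le(\kappa b)^3$ is known to hold for them. This option is needed only in Section 5. By default $b_0=1$.

> **Algorithm 1: Nested Snapshot Policy Search (NSPS)**
>
> **Input:** initial policy $\theta_0$, accuracy $\epsilon$, base batch size $B$.
>
> 1. Set $\theta=\theta_0$. For each level $j$, set $\widetilde\theta_j=\theta$ and $c_j=0$, and draw $\mathcal D_j$.
> 2. Using the stored data, search for an admissible pair $(\theta',b)$ that passes (2). If the search finds none, return $\widehat\theta=\theta$.
> 3. Add the value $\widehat g$ of this pair to every $c_j$, and set $\theta=\theta'$.
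> 4. For each $j$ with $c_j>2^j\kappa^3/4$, set $\widetilde\theta_j=\theta$ and $c_j=0$, and redraw $\mathcal D_j$.
> 5. Go to step 2.

Any routine may be used in step 2. We call it *complete* if it finds an admissible passing pair whenever one exists.

The idea behind the batch sizes is as follows. Level $j$ is refreshed before the policy has moved a distance $r=2^j\kappa$. By Lemma 3.1, it is responsible for a set of probability at most $r^3$. By Hölder's inequality, the second moment of $\Delta_b$ on that set is at most $r\|\Delta_b\|_3^2$. A batch of about $rd/\epsilon^2$ trajectories is therefore enough, so each level costs about $d/\epsilon^2$ trajectories per unit of distance. The test ensures that a unit of distance earns a return of order $\epsilon$, and so the total distance is $O(1/\epsilon)$.

## 4. Convergence Guarantees of NSPS

We make one assumption, which limits the size of the class.

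**Assumption 4.1 (On the dimension of the importance weights).** *The family*

$$\mathcal V=\big\{\{\tau:p_{\theta'}(\tau)>y\,p_\theta(\tau)\}:\ \theta,\theta'\in\Theta,\ y\ge0\big\}$$

*has VC dimension at most $d$, where $d\ge1$.*

We adopt the usual measurability conventions of VC theory. Appendix C shows that any architecture with $q$ parameters of $w$ bits has $d=O(qw)$, whatever the horizon. It also treats Gaussian ReLU policies with unbounded real weights and learned variances.

Let $\zeta=1/(1200(m+1))$ and $K=\lceil m+1+16\kappa^{-3}\rceil$. Let $B$ be the least positive integer such that

$$B\ \ge\ \frac{32}{\zeta^2\kappa^3}\Big(2d(m+4)\ln(2^{m+1}B+1)+\ln\frac{8K}\delta\Big).\tag{3}$$

Thus $B=\widetilde O(d\epsilon^{-3/2})$.

**Theorem 4.2 (Convergence of NSPS).** *Under Assumption 4.1, for any environment and any search routine, the following hold with probability at least $1-\delta$.*

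1. *Every update increases $J$, and the algorithm stops after at most $1/(4\kappa^3b_0)$ updates.*
2. *It draws at most $K=O(\epsilon^{-3/2})$ batches. The number of trajectories is*
$$\widetilde O\Big(\frac d{\epsilon^2}+\frac{d\,(J(\widehat\theta)-J(\theta_0))}{\epsilon^3}\Big)\ \le\ \widetilde O\Big(\frac d{\epsilon^3}\Big).$$
3. *Every pair $(\theta,b)$ that fails the test at $\widehat\theta$ satisfies*
$$J(\theta)-J(\widehat\theta)\le12\epsilon\|\Delta_b\|_3+12\epsilon^{3/2}b+2E_b.\tag{4}$$
4. *If the search is complete, then for every $\theta\in\Theta$, with $\omega=p_\theta/p_{\widehat\theta}$,*
$$J(\theta)-J(\widehat\theta)\le26\,\epsilon\,\|\omega-1\|_3+12\,\epsilon^{3/2},\tag{5}$$
$$J(\theta)-J(\widehat\theta)\le26\,\epsilon^{3/4}\sqrt{\operatorname{Var}[\omega]}+20\,\epsilon^{3/2}.\tag{6}$$

Three features deserve comment. I) The statement is unchanged by any reparametrization of the class, and the horizon can enter the cost only through $d$. II) Inequality (5) is a form of local maximality. For instance, no policy with $\|\omega-1\|_3\le1$ is better by more than $O(\epsilon)$, however far away its parameters are. III) Only iterates are ever executed, so online performance never falls below that of $\theta_0$.

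The theorem does not promise a global optimum. It is silent about competitors whose trajectories are very different from those of $\widehat\theta$.

## 5. Remarks on NSPS

### 5.1 Gradient Steps

For smooth classes, the search can be limited to one candidate: a short step along $\widehat P[R\,\nabla\log p_\theta]$. NSPS is then a variance-reduced policy gradient method.

**Corollary 5.1.** *Let $\Theta=\mathbb R^q$ and let episodes have at most $H$ steps. Suppose that $\nabla\log\pi_\theta(a\mid s)$ has norm at most $G$ and is $F$-Lipschitz in $\theta$. Let $\sigma$ satisfy*

$$P_\theta\big[|\langle v,\nabla\log p_\theta\rangle|^3\big]\le\sigma^3$$

*for all $\theta$ and all unit vectors $v$. One may always take $\sigma=2G\sqrt H$. For $\epsilon_0\le\sigma$, NSPS with gradient steps returns an $\epsilon_0$-stationary point with probability at least $1-\delta$, using*

$$\widetilde O\Big(\frac{q\,\sigma^3}{\epsilon_0^3}+\frac{q\,H^2G^2}{\epsilon_0^2}\Big)$$

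*trajectories and polynomially many evaluations of the policy and its gradient. Here $\widetilde O$ hides logarithms of all the parameters, including $F$.*

The earlier $\epsilon^{-3}$ bounds grow polynomially with $F$, but need not depend explicitly on $q$. The corollary shows that, at the price of the factor $q$, the curvature of the parametrization costs computation and almost no data.

### 5.2 Non-Differentiable Policies

Suppose that Assumption 4.1 holds and that $\log\pi_\theta(a\mid s)$ is merely $G$-Lipschitz in $\theta$. If $\|\theta-\widehat\theta\|\le1/(2HG)$, the level $b=\max\{b_0,\,2HG\|\theta-\widehat\theta\|\}$ has $E_b=0$ and can be declared admissible. With a complete search, (4) gives

$$J(\theta)-J(\widehat\theta)\le36\,\epsilon HG\,\|\theta-\widehat\theta\|+18\,\epsilon\, b_0 .$$

The bound on the number of trajectories does not depend on $b_0$, so the last term can be made arbitrarily small.

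### 5.3 Computation and Storage

The algorithm stores $\widetilde O(d/\epsilon^2)$ trajectories. Step 2 is an optimization over this fixed weighted sample, and solving it completely may be intractable. A heuristic optimizer keeps parts 1 and 2 of Theorem 4.2. Part 3 then applies to every candidate that the test rejects.

## 6. Related Work

Xu et al. (2019) improved the analysis of SVRPG to $\epsilon^{-10/3}$. The rate $\epsilon^{-3}$ was obtained with Hessian estimates by Shen et al. (2019) and with recursive estimates by Xu et al. (2020). Zhang et al. (2021) removed the assumption on the weights for softmax policies. Paczolay et al. (2024) removed it for general smooth policies by defensive sampling. They also proved $\epsilon^{-3}$ and $\epsilon^{-4}$ lower bounds, under stronger and weaker regularity respectively. Those bounds concern the gradient norm, while ours concern guarantees (5) and (6). Cesani et al. (2026) study minimax rates for the suboptimality gap under assumptions on the parametrization. Montenegro et al. (2026) reach $\widetilde O(\epsilon^{-2})$ by reusing trajectories, assuming both smoothness and bounded variance of the weights.

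The closest result that avoids a smooth parametrization is by Agarwal et al. (2023). They obtain an $\epsilon^{-3}$ rate for conservative policy iteration with an optimization oracle. Their method moves in the convex hull of the class and uses the smoothness of $J$ along mixtures. Ours stays inside an arbitrary class.

Several of our ingredients are known. Uniform convergence of importance-weighted returns was studied by Peshkin and Shelton (2002). Updates certified by a confidence bound appear in Thomas et al. (2015) and Metelli et al. (2018). Clipping is used by Schulman et al. (2017), and Bottou et al. (2013) estimate the mass lost to it. Cortes et al. (2010) control weighted averages through relative deviation bounds on level sets. Estimator (1) is a form of multiple importance sampling (Veach and Guibas, 1995). Nested snapshots were introduced for smooth optimization by Zhou et al. (2018). Requiring each move to earn in proportion to its length is the idea of Ekeland's (1974) variational principle.

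Our contribution is to tie the batch sizes to the distance $\rho$. The correction terms are then small because they live on rare events, and no continuity in $\theta$ is needed.

## 7. Lower Bounds

The next theorem applies to every algorithm. The learner knows the class, has unlimited computation, and may collect data with policies outside the class. It uses at most $n$ trajectories and returns some $\widehat\theta\in\Theta$. It *achieves* an inequality if, in every environment, the inequality holds for all $\theta\in\Theta$ simultaneously with probability at least $1/2$. A *batch* is a group of trajectories whose number and sampling policy are fixed before any of them is seen.

**Theorem 7.1.** *There are constants $c,C>0$ with the following property. Let $\epsilon\le c$ and $d\ge C\ln(1/\epsilon)$. For each item below, there is a finite class of one-step policies that satisfies Assumption 4.1 and for which the item holds.*

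1. *Achieving $J(\theta)-J(\widehat\theta)\le\epsilon\|\omega\|_\infty$ requires*
$$n\ge\frac{c\,d}{\epsilon^3\ln(1/\epsilon)}.$$
2. *Achieving $J(\theta)-J(\widehat\theta)\le\epsilon\sqrt{\operatorname{Var}[\omega]}+\epsilon^2$ requires*
$$n\ge\frac{c\,d}{\epsilon^4\ln^3(1/\epsilon)}.$$
3. *Achieving $J(\theta)-J(\widehat\theta)\le\epsilon\|\omega-1\|_3+\epsilon^{3/2}$ with $T$ batches requires*
$$T+1\ge\frac{c}{\epsilon^{3/2}\ln(n+2)}.$$

The right side of (5) is at most $38\epsilon\|\omega\|_\infty$. By item 1, the trajectory count of NSPS is therefore optimal in both $d$ and $\epsilon$, up to logarithms, and no higher moment would give a better rate. Inequality (6), after rescaling $\epsilon$, matches item 2. Item 3 shows that the number of batches is also optimal up to a logarithm, among algorithms that use polynomially many trajectories.

## 8. Conclusion

The $\epsilon^{-3}$ rate of variance-reduced policy search does not depend on smoothness or on an assumed bound for the importance weights. It is available for every class of finite dimension, together with monotonic improvement and a guarantee of local maximality. One algorithm attains, up to logarithms, the optimal number of trajectories and of batches. We have not optimized the constants, and we do not know whether the additive term in (5) is necessary on its own. It would also be useful to replace $d$ by a norm-based complexity for very large networks.

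## References

Agarwal, N., Bullins, B., and Singh, K. Variance-reduced conservative policy iteration. *ALT*, 2023.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

Bottou, L., et al. Counterfactual reasoning and learning systems. *JMLR*, 2013.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

Cesani, L., Papini, M., and Restelli, M. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.

Cortes, C., Mansour, Y., and Mohri, M. Learning bounds for importance weighting. *NeurIPS*, 2010.

Ekeland, I. On the variational principle. *J. Math. Anal. Appl.*, 1974.

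Goldberg, P., and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

Johnson, R., and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

Metelli, A. M., Papini, M., Faccio, F., and Restelli, M. Policy optimization via importance sampling. *NeurIPS*, 2018.

Montenegro, A., Mansutti, F., Mussi, M., Papini, M., and Metelli, A. M. Reusing trajectories in policy gradients enables fast convergence. *ICML*, 2026. arXiv:2506.06178.

Paczolay, G., Papini, M., Metelli, A. M., Harmati, I., and Restelli, M. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. *Machine Learning*, 2024.

Papini, M., Binaghi, D., Canonaco, G., Pirotta, M., and Restelli, M. Stochastic variance-reduced policy gradient. *ICML*, 2018.

Peshkin, L., and Shelton, C. Learning from scarce experience. *ICML*, 2002.

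Schulman, J., Wolski, F., Dhariwal, P., Radford, A., and Klimov, O. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

Shen, Z., Ribeiro, A., Hassani, H., Qian, H., and Mi, C. Hessian aided policy gradient. *ICML*, 2019.

Thomas, P., Theocharous, G., and Ghavamzadeh, M. High confidence policy improvement. *ICML*, 2015.

Veach, E., and Guibas, L. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

Xu, P., Gao, F., and Gu, Q. An improved convergence analysis of stochastic variance-reduced policy gradient. *UAI*, 2019.

Xu, P., Gao, F., and Gu, Q. Sample efficient policy gradient methods with recursive variance reduction. *ICLR*, 2020.

Zhang, J., Ni, C., Yu, Z., Szepesvári, C., and Wang, M. On the convergence and sample efficiency of variance-reduced policy gradient method. *NeurIPS*, 2021.

Zhou, D., Xu, P., and Gu, Q. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

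## A. Proofs

### Definitions

Let $\mathcal C$ be the family of sets obtained by intersecting a set $\{R>r\}$, with $r\in\mathbb R$, and at most $m+3$ members of $\mathcal V$ or their complements. By Sauer's lemma, its growth function satisfies

$$\Gamma(2N)\le(2N+1)^{(d+1)(m+3)+1}\le(2N+1)^{2d(m+4)}.$$

Put $\lambda_j=\zeta^2\kappa^32^{-j}/8$. A level-$j$ batch with sampling law $P$ and empirical law $P_N$ is *accurate* if

$$|P_N(C)-P(C)|\le\sqrt{\lambda_jP(C)}+\lambda_j\qquad\text{for all }C\in\mathcal C.\tag{7}$$

The state of the algorithm is *valid* if all stored batches are accurate and $\rho(\theta,\widetilde\theta_j)\le2^j\kappa/4$ for every $j$.

Let $A_{-1}$ be the complement of $A_0\cup\dots\cup A_m$. Let $Q(C)=P_\theta(C\setminus A_{-1})$, and write $\widehat P(C)=\widehat P[\mathbf 1_C]$. For a pair $(\theta',b)$, put

$$u=\|\Delta_b\|_3,\qquad S=u+\kappa b .$$

The measures $P_\theta$, $Q$ and $\widehat P$ all vanish on $\{p_\theta=0\}$, so the value of $\omega$ there is irrelevant.

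### Basic Lemmas

*Proof of Lemma 3.1.* Let $\bar p=p_\theta(1+\Delta_b)\ge0$ and $e=p_{\theta'}-\bar p$. Then $\int|e|\,d\nu=E_b$, and $e\ge0$ when $b\ge1$. Part 1 follows from

$$J(\theta')-J(\theta)=P_\theta[R\Delta_b]+\int Re\,d\nu,\qquad0=P_\theta[\Delta_b]+\int e\,d\nu .$$

For part 2, insert $\bar p^{1/3}$ and use the triangle inequality in $L^3(\nu)$. Since $|(1+x)^{1/3}-1|\le|x|$ for $x\ge-1$, the distance from $p_\theta^{1/3}$ to $\bar p^{1/3}$ is at most $\|\Delta_b\|_3$. Since $|x^{1/3}-y^{1/3}|^3\le|x-y|$ for $x,y\ge0$, the distance from $\bar p^{1/3}$ to $p_{\theta'}^{1/3}$ is at most $E_b^{1/3}$.

For part 3, on $\{p_\theta>8p_{\theta'}\}$ we have $p_\theta^{1/3}\le2(p_\theta^{1/3}-p_{\theta'}^{1/3})$. Cube and integrate. ∎

**Lemma A.1.** *With probability at least $1-\delta$, each of the first $K$ batches drawn is accurate.*

*Proof.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For $N$ independent samples and $\lambda=4(\ln\Gamma(2N)+\ln(4/\delta'))/N$, each of

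$$P(C)-P_N(C)\le\sqrt{\lambda P(C)},\qquad P_N(C)-P(C)\le\sqrt{\lambda P_N(C)}$$

holds for all $C\in\mathcal C$ with probability at least $1-\delta'$. The second implies $\sqrt{P_N(C)}\le\sqrt{P(C)}+\sqrt\lambda$. Together they give $|P_N(C)-P(C)|\le\sqrt{\lambda P(C)}+\lambda$.

Given the past, each batch is an independent sample from a fixed law. Take $\delta'=\delta/(2K)$ and $N=2^jB$. Condition (3) gives $\lambda\le\lambda_j$. A union bound completes the proof. ∎

The family $\mathcal C$ ranges over all policies. Hence (7) can be applied to iterates and snapshots that were chosen after the batch was seen.

### Ancillary Lemmas

**Lemma A.2.** *Suppose the state is valid. Let $C=V\cap\{R>r\}$, where $V$ or its complement belongs to $\mathcal V$. Then*

$$|\widehat P(C)-Q(C)|\le6\zeta\epsilon\big(P_\theta(C)^{1/3}+\kappa\big).$$

*Moreover, $P_\theta(A_{-1})\le(\kappa/2)^3$ and $\widehat P[1]\le2$.*

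*Proof.* For $-1\le j<m$ we have $A_j\subseteq\{p_\theta>8\widetilde p_{j+1}\}$. Validity and Lemma 3.1(3) give

$$P_\theta(A_j)\le(2^j\kappa)^3.\tag{8}$$

This also holds for $j=m$, since $2^m\kappa\ge1$.

Fix $j\ge0$ and let $C_x=C\cap A_j\cap\{p_\theta>x\widetilde p_j\}$, which belongs to $\mathcal C$. Where $\widetilde p_j>0$,

$$\mathbf 1_{C\cap A_j}\,\frac{p_\theta}{\widetilde p_j}=\int_0^8\mathbf 1_{C_x}\,dx .$$

The mean of this function under the snapshot is $P_\theta(C\cap A_j)$. Integrate (7) over $x$ and apply the Cauchy–Schwarz inequality. The error of level $j$ is then at most

$$\sqrt{8\lambda_jP_\theta(C\cap A_j)}+8\lambda_j .$$

Let $t=P_\theta(C)^{1/3}$. The square root vanishes if $t=0$. Otherwise, put $x_j=2^j\kappa/t$. By (8), the square root is at most

$$\zeta\kappa^{3/2}2^{-j/2}\min\{t,2^j\kappa\}^{3/2}=\zeta\epsilon\,t\,\min\{x_j,x_j^{-1/2}\}.$$

The numbers $x_j$ double with $j$, so these minima sum to at most $2+(1-2^{-1/2})^{-1}<6$. Also $\sum_j8\lambda_j\le2\zeta^2\kappa^3\le6\zeta\epsilon\kappa$. This proves the first claim. The second is (8) with $j=-1$. The third follows by taking $C$ to be the whole space. ∎

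**Lemma A.3.** *In a valid state, every pair $(\theta',b)$ satisfies*

$$\big|\widehat P[R\Delta_b]-P_\theta[R\Delta_b]\big|\le\epsilon S,\qquad\big|\widehat P[\Delta_b]-P_\theta[\Delta_b]\big|\le\epsilon S,\qquad\tfrac12S\le\widehat S\le\tfrac54S .$$

*Proof.* For $0\le y<b$, the sets $\{\Delta_b>y\}$ and $\{\Delta_b<-y\}$ agree on $\{p_\theta>0\}$ with members of $\mathcal V$. By Markov's inequality, the cube root of the probability of each is at most $\min\{1,u/y\}$. For $h=R$ or $h=1$,

$$h\Delta_b=\int_0^1\!\!\int_0^b\big(\mathbf 1\{h>r,\Delta_b>y\}-\mathbf 1\{h>r,\Delta_b<-y\}\big)\,dy\,dr .$$

Apply Lemma A.2 and split the integral over $y$ at $\kappa b$:

$$|\widehat P[h\Delta_b]-Q[h\Delta_b]|\le12\zeta\epsilon\int_0^b\big(\min\{1,u/y\}+\kappa\big)dy\le12\zeta\epsilon\big(2\kappa b+u\ln\tfrac1\kappa\big)\le\frac{\epsilon S}{50}.$$

By Hölder's inequality, $|Q[h\Delta_b]-P_\theta[h\Delta_b]|\le u\,P_\theta(A_{-1})^{2/3}\le\epsilon u/4$. This proves the first two claims.

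Next, $|\Delta_b|^3=\int_0^b3y^2\,\mathbf 1\{|\Delta_b|>y\}\,dy$. In the same way,

$$\big|\widehat P[|\Delta_b|^3]-Q[|\Delta_b|^3]\big|\le12\zeta\epsilon\big(\tfrac32b^2u+\kappa b^3\big)\le18\zeta S^3\le(S/4)^3 .$$

Also $0\le u^3-Q[|\Delta_b|^3]\le(\kappa b/2)^3$. Cube roots are subadditive, so $\widehat S\le S+S/4$ and

$$S\le\widehat S+\frac S4+\frac{\kappa b}2\le\frac32\widehat S+\frac S4 .$$

The last claim follows. ∎

**Lemma A.4.** *In a valid state, an admissible pair that passes the test satisfies*

$$J(\theta')-J(\theta)\ge\widehat g/2,\qquad\rho(\theta,\theta')\le\widehat g/\epsilon,\qquad\widehat g\ge8\kappa^3b_0 .$$

*Any pair that fails the test satisfies*

$$\widehat g\le11\epsilon S+E_b,\qquad J(\theta')-J(\theta)\le12\epsilon S+2E_b .$$

*Proof.* We use Lemmas 3.1 and A.3 throughout. A passing pair has $\widehat g\ge8\epsilon\kappa b\ge8\kappa^3b_0$ and

$$\widehat g\ge|\widehat P[\Delta_b]|+4\epsilon S.\tag{9}$$

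Suppose $b<1$. Admissibility gives $E_b\le(\kappa b)^3\le\epsilon S$. The true gain is therefore at least $\widehat g-2\epsilon S\ge\widehat g/2$. Moreover $\rho\le u+\kappa b=S\le\widehat g/\epsilon$.

Suppose $b\ge1$. The true gain is at least $\widehat g-\epsilon S\ge\widehat g/2$. We also have $E_b\le|\widehat P[\Delta_b]|+\epsilon S$. Considering $E_b\le\kappa^3$ and $E_b>\kappa^3$ separately shows that $E_b^{1/3}\le\kappa+E_b/\epsilon$. By (9),

$$\epsilon\rho\le\epsilon u+\epsilon\kappa+E_b\le2\epsilon S+|\widehat P[\Delta_b]|\le\widehat g .$$

A failing pair has $\widehat g<|\widehat P[\Delta_b]|+8\epsilon\widehat S\le E_b+\epsilon S+10\epsilon S$. Its true gain is at most $\widehat g+\epsilon S+E_b$. ∎

### Main Theorem

*Proof of Theorem 4.2.* Work on the event of Lemma A.1. We show by induction that the state is valid whenever step 2 is reached. This is clear at the start.

Suppose that all updates so far were made from valid states, and let $\Phi$ be the sum of their values $\widehat g$. By Lemma A.4,

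$$\Phi\le2\big(J(\theta)-J(\theta_0)\big)\le2.\tag{10}$$

Level $j$ has been redrawn at most $4\Phi/(2^j\kappa^3)$ times, including any redraw caused by the latest update. The total number of batches is thus at most $m+1+16\kappa^{-3}\le K$, so all of them are accurate. After step 4, the triangle inequality and Lemma A.4 give

$$\rho(\theta,\widetilde\theta_j)\le c_j/\epsilon\le2^j\kappa/4 .$$

The new state is therefore valid.

Part 1 follows from Lemma A.4 and (10). For part 2, the number of trajectories is at most

$$\sum_{j=0}^m2^jB\Big(1+\frac{4\Phi}{2^j\kappa^3}\Big)\le\frac{4B}\kappa+\frac{8(m+1)B}{\kappa^3}\big(J(\widehat\theta)-J(\theta_0)\big),$$

and $B=\widetilde O(d\kappa^{-3})$. Part 3 is the last claim of Lemma A.4.

If the search is complete, (4) holds for every $\theta$ and every $b\ge1$. We may assume that the right sides of (5) and (6) are finite when proving them, so that $E_b=P_{\widehat\theta}[(|\omega-1|-b)_+]$.

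For (5), let $a=\|\omega-1\|_3$ and $b=\max\{1,a/\kappa\}$. Then

$$\|\Delta_b\|_3\le a,\qquad\kappa^3b\le\kappa^3+\epsilon a,\qquad E_b\le a^3/b^2\le\epsilon a .$$

Substituting in (4) gives (5).

For (6), let $W=\operatorname{Var}[\omega]$. Then $E_b\le W/b$. By the inequality of arithmetic and geometric means,

$$\epsilon\|\Delta_b\|_3\le\kappa^2(bW)^{1/3}\le\tfrac13\big(2\kappa^3b+W/b\big).$$

The right side of (4) is therefore at most $20\kappa^3b+6W/b$. Take $b=\max\{1,\sqrt W\kappa^{-3/2}\}$. ∎

### Gradient Steps

*Proof of Corollary 5.1.* Write $\psi=\nabla\log p_\theta$. For a unit vector $v$, the sum $\langle v,\psi\rangle$ is a martingale with at most $H$ increments bounded by $G$. Integrating Azuma's tail bound gives $P_\theta[|\langle v,\psi\rangle|^3]\le8(G\sqrt H)^3$, which justifies the stated choice of $\sigma$.

Set

$$\epsilon=\min\Big\{\frac{\epsilon_0}{24\sigma},\Big(\frac{\epsilon_0}{50HG}\Big)^{2/3}\Big\},\qquad\Lambda=2(H^2G^2+HF),\qquad\alpha=\frac{\kappa^3HG}{17\Lambda},$$

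and let $b=b_0=2HG\alpha<1$. For a unit vector $v$, let $x(v)$ be $\alpha v$ with each coordinate rounded toward zero to a multiple of $\beta=\alpha^2\Lambda/(2HG\sqrt q)$.

Consider the candidate $\theta+x(v)$. It has $|\log\omega|\le HG\alpha$, so $|\omega-1|\le b$. Thus $\Delta_b=\omega-1$ and $E_b=0$, and we declare the pair admissible. The Taylor remainder and the rounding each contribute at most $\alpha^2\Lambda/2$ to

$$|\omega-1-\alpha\langle v,\psi\rangle|\le\alpha^2\Lambda.\tag{11}$$

Consequently, every such pair has $S\le\bar S:=\alpha\sigma+\alpha^2\Lambda+2\kappa HG\alpha$.

The search tests only the direction $\widehat v$ of $\widehat P[R\psi]$, chosen arbitrarily if this vector is zero. We apply Theorem 4.2 to the points of $\theta_0+\beta\mathbb Z^q$ within distance $\alpha+1/(8\kappa^3HG)$ of $\theta_0$. By the bound on the number of updates, the induction in its proof keeps all iterates and all candidates $\theta+x(v)$ inside this finite set. By Appendix C, the set has $d=\widetilde O(q)$.

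At termination, Lemma A.4 gives $\widehat g(\widehat v)\le11\epsilon\bar S$. By (11) and $\widehat P[1]\le2$, every unit vector $v$ satisfies $\widehat g(v)\le\widehat g(\widehat v)+4\alpha^2\Lambda$. Take $v$ in the direction of $\nabla J(\widehat\theta)$. By (11) and Lemma A.3,

$$\alpha\|\nabla J(\widehat\theta)\|\le\widehat g(v)+\epsilon\bar S+\alpha^2\Lambda\le12\epsilon\bar S+5\alpha^2\Lambda .$$

Hence

$$\|\nabla J(\widehat\theta)\|\le12\epsilon\sigma+24\kappa^3HG+17\alpha\Lambda=12\epsilon\sigma+25\kappa^3HG\le\epsilon_0 .$$

The trajectory bound is part 2 of Theorem 4.2. There are $O(\epsilon^{-3}(1+F/(HG^2)))$ updates, and each needs a constant number of passes over the stored data. ∎

## B. Proof of the Lower Bounds

The instances hide a binary string that can only be discovered from left to right. Sequential discovery of this kind also underlies the oracle lower bounds of Arjevani et al. (2023).

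### Definitions

View the binary strings of length at most $D$ as a tree. Let $\ell(v,a)$ be the length of the longest common prefix of $v$ and $a$. Their tree distance is $\operatorname{dist}(v,a)=|v|+|a|-2\ell(v,a)$. Write $v_{\le j}$ for $v$ truncated to at most $j$ symbols.

An environment consists of $k$ blocks with disjoint states. Each episode lasts one step and starts in a uniformly random block. Block $i$ hides an independent uniform string $z^i\in\{0,1\}^D$. A policy chooses one node $v^i$ for each block. Block $i$ is *solved* if the returned policy has $v^i=z^i$. As the competitor we always take the policy that moves every unsolved $v^i$ one edge toward $z^i$.

In both constructions below, the probability of a string action $a$ at a given state depends on $v$ only through $|v|$ and $\ell(v,a)$. The probability of the null action, when there is one, depends only on $|v|$.

This bounds the dimension. Consider $N$ state-action pairs in one block. Their probabilities are determined by $|v|$ and by the longest prefix of $v$ that is a prefix of one of the actions. There are at most $(D+1)(ND+1)$ possibilities. If $\mathcal V$ shatters the pairs, then

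$$2^N\le(N+1)(D+1)^2(ND+1)^2,$$

so $N\le C_0\ln(2D)$ for an absolute constant $C_0$. The part of a shattered set that lies in one block is itself shattered. Assumption 4.1 therefore holds whenever $k\le d/(C_0\ln(2D))$. For items 1 and 2 we take the largest such integer $k$.

### Item 1

Let $D=\lfloor1/(400\epsilon)\rfloor$. Each block has one state, whose actions are the nodes of the tree. Let $\pi_v(a)\propto16^{-\operatorname{dist}(v,a)}$. The reward is Bernoulli with mean

$$\frac12+\frac{2\ell(a,z)-|a|}{4D}=\frac34-\frac{\operatorname{dist}(a,z)}{4D}\in\Big[\frac14,\frac34\Big].\tag{12}$$

At most $3\cdot2^{t-1}$ nodes lie at distance $t\ge1$ from $v$. The normalizing constant is therefore in $[1,17/14]$, and the expected distance of the action from $v$ is at most $12/49<1/4$. It follows that $\|\omega\|_\infty<20$, and that a step toward $z$ raises the value of the block by at least $1/(8D)$.

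If at least half of the blocks are unsolved, the competitor gains at least $1/(16D)>20\epsilon$. A successful learner must therefore have

$$\sum_i\Pr(\text{block }i\text{ is solved})\ge k/4.\tag{13}$$

Fix a block and an integer $0\le h\le D-10$. Call an action in this block *deep* if $\ell(a,z)\ge h$. Stop the experiment at the $n_0$-th deep action, where $n_0=\lfloor D^2/200\rfloor$, or when the learner returns if that happens first. Let $U$ be the event that one of the following occurs:

- more than $n_0/2$ of these deep actions have $\ell(a,z)\ge h+10$;
- the learner returns before the $n_0$-th deep action and solves the block.

Compare with the experiment in which $\ell(a,z)$ is replaced by $\min\{\ell(a,z),h\}$ in the first expression of (12), for this block only. There, the digits of $z$ after position $h$ are independent of the transcript. By Markov's inequality, $U$ has probability at most $2^{-9}+2^{-10}$. Moreover, for each deep action, the conditional mean of $(\ell(a,z)-h)^2$ is at most $\sum_{t\ge1}(2t-1)2^{-t}=3$.

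The KL divergence between Bernoulli laws with means $x,y\in[1/4,3/4]$ is at most $\frac{16}3(x-y)^2$. Apply the chain rule to the joint law of the hidden strings and the stopped transcript:

$$\mathrm{KL}(\text{modified}\,\|\,\text{true})\le n_0\cdot\frac{16}3\cdot\frac3{4D^2}\le\frac1{50}.$$

By Pinsker's inequality, $\Pr(U)\le1/10+3\cdot2^{-10}<1/8$ in the true experiment.

If the block is solved and $U$ does not occur, at least $n_0/2$ actions have $h\le\ell(a,z)<h+10$. These groups of actions are disjoint for $h=0,10,20,\dots$ and for different blocks. Taking expectations and using (13),

$$n\ge\Big\lfloor\frac D{10}\Big\rfloor\cdot\frac{n_0}2\cdot\Big(\frac k4-\frac k8\Big)=\Omega(kD^3).$$

This proves item 1.

### Items 2 and 3

Each block now has $D$ equally likely states $j=1,\dots,D$. The actions at state $j$ are the strings of length $j$ and a null action $\perp$. The reward is $1$ for $z_{\le j}$, $0$ for any other string, and $1/2$ for $\perp$. Let

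$$\pi_v(a\mid j)=\tfrac14\,16^{-\operatorname{dist}(v_{\le j},\,a)},$$

and give the remaining probability to $\perp$. For $j\ge|v|$, the total probability of the strings is

$$\tfrac14\,8^{-(j-|v|)}\Big(1+\sum_{i=1}^{|v|}2^{i-1}16^{-2i}\Big)\le0.26\cdot8^{-(j-|v|)}.\tag{14}$$

The value of the block is $\frac12+\frac1{2D}\sum_j\phi_j(v)$. Here $\phi_j(v)$ is the probability of the correct string minus that of the wrong strings.

Consider a step toward $z$. Let $x$ be the longer endpoint of this edge and $x^-$ its parent. The two policies agree at all states $j<|x|$. At state $|x|$, the policy $\pi_x$ gives probability $1/4$ to $x$ and at most $0.01$ to the other strings. By (14), the probabilities of strings sum to less than $0.04$ for $\pi_x$ over the states $j>|x|$. The same holds for $\pi_{x^-}$ over the states $j\ge|x|$.

The step enters $x$ if $x$ is a prefix of $z$, and leaves $x$ otherwise. In both cases $\sum_j\phi_j$ increases by at least $0.25-0.09>1/8$. The same estimates, including the null action, bound the $L^1$ distance between the two laws in the block by $1/D$. Finally, $|\omega-1|\le15$.

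Thus, if at least half of the blocks are unsolved, the competitor satisfies

$$J(\theta)-J(\widehat\theta)\ge\frac1{32D},\qquad\operatorname{Var}[\omega]\le\frac{15}D,\qquad\|\omega-1\|_3^3\le\frac{225}D.\tag{15}$$

*Item 2.* Take $D=\lfloor10^{-5}\epsilon^{-2}\rfloor$. Then (15) violates the required inequality, so a successful learner again satisfies (13).

Fix a block. Let $w=\lceil\log_2(32D^2)\rceil$, and divide the first $Mw$ digits of its string into $M=\lfloor D/w\rfloor$ chunks of length $w$. Define a modified experiment with a counter $f$, initially zero. While $f<M$, a visit to state $j$ of this block is handled as follows:

- if $j\le fw$, the reward is the true one;
- if $fw<j\le(f+1)w$, the reward is the true one and $f$ increases by one;
- if $j>(f+1)w$, every string gets reward $0$ and $\perp$ gets $1/2$.

Once $f=M$, all rewards are the true ones.

The counter depends only on the states visited. While $f<M$, the history is independent of chunk $f+1$. An incorrect reward requires an action in this block that matches that chunk, which has probability at most $2^{-w}/k$ in each episode. The true and modified experiments coincide until an incorrect reward is given.

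In the modified experiment, the probability of returning $z$ with $f<M$ is at most $2^{-w}$. Each episode increases $f$ with probability at most $w/(kD)\le1/(kM)$, so $\Pr(f=M)\le n/(kM^2)$. Altogether,

$$\Pr(\text{the block is solved})\le\Big(\frac nk+1\Big)2^{-w}+\frac n{kM^2}.$$

If $n\le kM^2/16$, this is at most $1/8$ for every block, contradicting (13). Hence $n>kM^2/16$, which proves item 2.

*Item 3.* Take $k=1$ and $D=\lfloor10^{-5}\epsilon^{-3/2}\rfloor$. By (15), the learner must return $z$ with probability at least $1/2$. Let $w=\lceil\log_2(4(n+1))\rceil$, and suppose that $(T+1)w\le D$.

Modify the experiment so that, in batch $r$, every string at a state $j>rw$ gets reward $0$. The actions of batch $r$ then depend on $z$ only through its first $(r-1)w$ digits. Each of them receives an incorrect reward with probability at most $2^{-w}$. The output depends only on the first $Tw$ digits, so it equals $z$ with probability at most $2^{-w}$.

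In the true experiment, the learner therefore succeeds with probability at most $(n+1)2^{-w}\le1/4$. This contradiction gives $T+1>D/w$. ∎

## C. Applicability to Neural and Gaussian Policies

**Finite precision.** Let $\Theta$ be finite. For a fixed pair $(\theta,\theta')$, the sets in $\mathcal V$ are nested in $y$, so they produce at most $N+1$ patterns on $N$ points. Shattering requires $2^N\le|\Theta|^2(N+1)$, which gives

$$d\le\max\{5,\,4\log_2|\Theta|\}.$$

A model with $q$ parameters of $w$ bits therefore has $d=O(qw)$. This holds for any architecture, including recurrent networks, transformers, and tanh Gaussian policies with a learned standard deviation.

**Real weights.** Consider a Gaussian policy whose mean is a ReLU network with $L$ layers and whose covariance is diagonal, learned and independent of the state. Let $q$ be the total number of parameters, and let episodes have at most $H$ steps. We place no bounds on weights, variances, states or actions. Then $d=O(qL\ln(qH))$.

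The argument follows Bartlett et al. (2019). It uses Warren's bound, in the form of Goldberg and Jerrum (1995): $M$ polynomials of degree at most $k$ in $q$ variables have at most $(CMk)^q$ sign patterns, for an absolute constant $C$.

Fix $N$ trajectories. Applying this bound layer by layer shows that the network has at most $(CNHqL)^{qL}$ activation patterns on their states. Fix one pattern for $\theta$ and one for $\theta'$. Treat the inverse variances, the difference of the per-step log-normalizers, and $\ln y$ as variables. On each trajectory, $\ln p_{\theta'}-\ln p_\theta-\ln y$ is then a polynomial of degree at most $2L+1$ in at most $2q+2$ variables. A further application of the bound shows that shattering requires

$$2^N\le(CNHqL)^{O(qL)},$$

which gives the claim.
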